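# Normal map-based semismooth Newton methods without Lipschitz gradients: the critical Hölder exponent is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linesearch semismooth Newton method of Zeng, Ouyang and Milzarek [arXiv:2602.13000] combines an adaptive Lipschitz estimate, a merit function, and a search curve. We determine which modulus of continuity $\omega$ of the gradient each of these requires. The estimate requires Lipschitz continuity: for every weaker modulus, the method converges to a nonstationary point of some strongly convex problem in $\mathbb R^3$. The merit function can be used exactly when $\liminf_{r\downarrow0}\omega(r)/\sqrt r=0$. The search curve requires only continuity. The positive results come from two new acceptance rules, which need no smoothness constants and retain local q-superlinear convergence. In particular, they settle the question on locally Lipschitz gradients left open in that work.

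## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and let $\varphi$ be convex, proper, and lower semicontinuous. We study

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x).\tag{1}$$

The stationary points of (1) are the images under $\mathrm{prox}_{\lambda\varphi}$ of the zeros of Robinson's normal map [3]. The parameter $\lambda>0$ is fixed throughout. Replacing $\psi$ by $\lambda\psi$, we may take $\lambda=1$ and write

$$P:=\mathrm{prox}_\varphi,\qquad F(z):=\nabla f(P(z))+z-P(z),\qquad \chi(z):=\|F(z)\|.$$

Ouyang and Milzarek [2] globalize the semismooth Newton method for $F(z)=0$ using trust regions and the merit function

$$H(\tau,z):=\psi(P(z))+\tfrac\tau2\chi(z)^2 .$$

Zeng, Ouyang and Milzarek [1] instead backtrack along a parabola and compute $\tau$ from difference quotients of $\nabla f$. Both analyses assume that $\nabla f$ is globally Lipschitz on $\mathrm{dom}\,\varphi$. Stationarity of accumulation points under local Lipschitz continuity is posed as an open problem in [1, Section 5].

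Forward-backward methods are much less demanding. With a linesearch, their accumulation points are stationary even if $\nabla f$ is merely continuous [4, 5]. Local Lipschitz continuity suffices for convergence under the Kurdyka-Łojasiewicz (KL) inequality [6], and several Newton-type variants also avoid global Lipschitz constants [7, 8, 9]. Universal versions adapt to every Hölder exponent [10, 11]. These methods can decrease $\psi$ at every nonstationary point. A short normal map step need not do so, because $z$ may move while $P(z)$ stays almost fixed.

### 1.1 Motivation and Contribution

The adaptive estimate in [1] is compared there with universal methods. This suggests a question: *is a normal map linesearch universal, and if not, how rough may the gradient be?* We obtain a different answer for each ingredient of the method.

- **The Lipschitz estimate requires a Lipschitz gradient.** For every concave modulus with $\omega(r)/r\to\infty$, the method of [1] fails on a strongly convex problem, whatever the Hessian approximations (Theorem 4.2). It can also fail from a set of initial points of positive measure (Proposition 4.3).
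- **The merit function has critical exponent $1/2$.** If $\liminf_{r\downarrow0}\omega(r)/\sqrt r=0$, tying $\tau$ to the square of the stepsize gives global convergence (Theorem 3.5). For every other modulus, the objective and the residual can both increase along the whole search curve, so that no choice of $\tau$ works (Theorem 4.1).
- **The search curve requires only continuity.** A nonmonotone rule converges for every continuously differentiable $f$ (Theorem 3.5).

Both new rules cover locally Lipschitz gradients without assuming bounded iterates. We also prove complexity bounds for unknown Hölder exponents and local superlinear convergence. For the monotone rule, we prove convergence of the iterates under the KL inequality.

### 1.2 Notation

We write $a_+=\max\{a,0\}$. For iterates $z_k$, we set $x_k=P(z_k)$, $v_k=z_k-x_k$, $\chi_k=\chi(z_k)$, and $V_k=\|x_{k+1}-x_k\|$. For a set $S$, we define

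$$\omega_S(r):=\sup\{\|\nabla f(x)-\nabla f(y)\|:\ x,y\in S,\ \|x-y\|\le r\}.$$

### 1.3 Organization

Section 2 recalls the method of [1] and introduces the new rules. Section 3 contains their analysis, and Section 4 contains the counterexamples. Section 5 lists the remaining questions.

## 2 Algorithm Framework

### 2.1 Preliminaries

The map $P$ is nonexpansive, $z-P(z)\in\partial\varphi(P(z))$, and $F(z)\in\partial\psi(P(z))$. The function $\psi\circ P$ is continuous, since the Moreau envelope of $\varphi$ is. Given $z,e\in\mathbb R^n$ and $\alpha\in(0,1]$, put $x=P(z)$, $v=z-x$, and

$$z(\alpha)=z-\alpha F(z)+\alpha^2e,\qquad x(\alpha)=P(z(\alpha)),\qquad v(\alpha)=z(\alpha)-x(\alpha).$$

This is the search curve of [1]. Suppressing the dependence on $\alpha$, we write

$$U=f(x(\alpha))-f(x)-\langle\nabla f(x),x(\alpha)-x\rangle,\quad V=\|x(\alpha)-x\|,\quad W=\|\nabla f(x(\alpha))-\nabla f(x)\|.$$

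The next lemma isolates the part of the descent estimates in [1, 2] that needs no Lipschitz constant.

**Lemma 2.1.** *It holds that*

$$v(\alpha)=(1-\alpha)v-\alpha\nabla f(x)+\alpha^2e-(x(\alpha)-x),\tag{2}$$

$$\chi(z(\alpha))\le(1-\alpha)\chi(z)+\alpha^2\|e\|+W+V,\tag{3}$$

$$\psi(x(\alpha))-\psi(x)\le U-V^2/\alpha+\alpha\|e\|V.\tag{4}$$

*Proof.* Identity (2) restates the definition of $z(\alpha)$, and adding $\nabla f(x(\alpha))$ gives (3). Let $\Delta x=x(\alpha)-x$ and $\Delta v=v(\alpha)-v$. Convexity of $\varphi$ yields $\psi(x(\alpha))-\psi(x)\le U+\langle F(z)+\Delta v,\Delta x\rangle$. Inserting $F(z)=\alpha e-(\Delta x+\Delta v)/\alpha$ and using $\langle\Delta v,\Delta x\rangle\ge0$ proves (4). ∎

### 2.2 Semismooth Newton Step and Adaptive Estimation

In [1], one chooses $D_k\in\partial P(z_k)$ and a symmetric matrix $B_k$, and sets $M_k=B_kD_k+I-D_k$. The conjugate gradient (CG) method is applied to $D_kM_kq=-D_kF(z_k)$, starting from zero. Its output $q_k$ defines $e_k=q_k-M_kq_k$, so that $z(1)$ is an inexact Newton point. If $e_k$ fails a size test, it is replaced by zero. In particular,

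$$D_kF(z_k)=0\quad\Longrightarrow\quad e_k=0.\tag{5}$$

The stepsize is the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$H(\tau,z(\alpha))-H(\tau,z_k)\le-\frac{\sigma\tau\alpha}2\chi_k^2-\frac{\nu_k}\alpha V^2,\qquad \tau=\min\Big\{\tau_{k-1},\frac{2\gamma(1-\nu_k)}{\hat L^2+2}\Big\}.\tag{6}$$

Here $\rho,\sigma,\gamma,\nu\in(0,1)$ and $0<\nu_k\le\nu$. The estimate is $\hat L=\max\{2U/V^2,W/V\}$, with a default value if $V=0$. The accepted weight becomes $\tau_k$. We call this the *adaptive method*. Its trial weights satisfy

$$\tau\le\min\{1,\tau_{k-1}\},\qquad\text{and}\qquad \tau\le 2V^2/W^2\ \text{ if } W>0.\tag{7}$$

### 2.3 Linesearch Globalization

Lemma 2.1 indicates where the exponent $1/2$ comes from. Let $e=0$, let $\nabla f$ be $\theta$-Hölder with $\theta<1$, and let $\chi(z)>0$. By (4), the objective can increase only if $V\lesssim\alpha^{1/(1-\theta)}$. By (3), the residual can increase only if $V\gtrsim\alpha^{1/\theta}$. For small $\alpha$, these conditions exclude each other when $\theta>1/2$.

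The adaptive method cannot exploit this, because one very short step may lower $\tau$ permanently through (7). We therefore let the stepsize determine the weight.

Fix $\rho\in(0,1)$, $\eta,\tau_{-1}\in(0,1]$, and $\sigma,\nu\in(0,\frac14]$. Set

$$\kappa=\frac8\eta,\qquad m_k=\min_{j\le k}\chi_j,\qquad t_k=\sum_{j<k}\alpha_j,\qquad \delta(t)=\frac1{(1+t)\ln^2(3+t)} .$$

A trial step is *halving* if $\chi(z(\alpha))\le m_k/2$. We put $Q=\nu V^2/\alpha-m_k$ for halving steps and $Q=\nu V^2/\alpha$ otherwise. Every accepted step must pass the residual test

$$\chi(z(\alpha))\le(1-\alpha/2)\chi_k+W+V.\tag{R}$$

It must also satisfy one of two rules, chosen once for the entire run. The monotone rule is

$$H(\tau,z(\alpha))-H(\tau,z_k)\le-\frac{\sigma\tau\alpha}2\chi_k^2-Q_+,\qquad \tau=\min\{\tau_{k-1},(\kappa\alpha/\rho)^2\}.\tag{M}$$

The nonmonotone rule is

$$\psi(x(\alpha))-\psi(x_k)\le\alpha\,\delta(t_k)-Q.\tag{N}$$

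**Algorithm 1.** Choose $z_0$. For $k=0,1,\dots$, while $\chi_k>0$:

1. Choose any $e_k\in\mathbb R^n$, for instance the CG correction $q_k-M_kq_k$.
2. For $\alpha=1,\rho,\rho^2,\dots$, form $z(\alpha)$ from $z=z_k$. Use $e=e_k$ if $\alpha=1$ or $\|e_k\|\le\chi_k/\eta$, and use $e=0$ otherwise.
3. Let $\alpha_k$ be the first trial satisfying (R) and the chosen rule. Set $z_{k+1}=z(\alpha_k)$ and, under (M), $\tau_k=\tau$.

The treatment of halving steps is in the spirit of hybrid Newton methods [12]. Summable slacks as in (N) are used by Li and Fukushima [13]. Here the slack is indexed by the accumulated stepsize $t_k$, so it cannot vanish while the method stalls.

## 3 Convergence Analysis

As in universal gradient methods [10], we treat a rough gradient as Lipschitz up to an additive error.

**Definition 3.1.** A pair $(L,\mu)$ with $L\ge1$ and $\mu\ge0$ is *admissible on $S$* if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+\mu$ for all $x,y\in S$.

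### 3.1 Global Convergence

**Assumption 3.2.** The following conditions will be used:

- (A.1) $\inf\psi>-\infty$.
- (A.2) $\liminf_{r\downarrow0}\omega_S(r)/\sqrt r=0$ for every bounded convex set $S\subset\mathrm{dom}\,\varphi$.

Condition (A.2) holds if $\nabla f$ is locally $\theta$-Hölder for some $\theta\in(\frac12,1]$. On a convex set $S$, subdividing segments gives

$$\|\nabla f(x)-\nabla f(y)\|\le\omega_S(r)\,(1+\|x-y\|/r).$$

Hence, if $\nabla f$ is uniformly continuous on $S$, there is an admissible pair for every $\mu>0$. Moreover, if $\omega_S(r)\le a\sqrt r$ and $r\le a^2$, then $(a/\sqrt r,\,a\sqrt r)$ is admissible. Thus (A.2) provides admissible pairs with $L$ arbitrarily large and $L\mu$ arbitrarily small.

**Lemma 3.3.** *Let $(L,\mu)$ be admissible on $S_k=\{x\in\mathrm{dom}\,\varphi:\|x-x_k\|\le\chi_k\}$, and set $C_0=64\kappa/\rho^2$.*

*(i) Under (M), suppose $\sqrt{\tau_{k-1}}\ge\rho/(8L)$ and $\chi_k\ge C_0L\mu$. Then the linesearch stops with $\sqrt{\tau_k}\ge\rho/(8L)$ and $\alpha_k\ge\rho^2/(8\kappa L)$.*

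*(ii) Under (N), suppose $2\mu\le\sqrt{\delta(t_k)}$. Then it stops with $\alpha_k\ge\frac{\rho\eta}2\min\{1/L,\sqrt{\delta(t_k)}/\chi_k\}$.*

*Proof.* For a trial $\alpha\le\eta/2$, we have $\|e\|\le\chi_k/\eta$ and $\alpha^2\|e\|\le\alpha\chi_k/2$. So (R) follows from (3), and $V\le\frac32\alpha\chi_k\le\chi_k$. Consequently, $W\le LV+\mu$ and $U\le\frac L2V^2+\mu V$. We also use the convexity inequality

$$\big((1-\tfrac\alpha2)a+b\big)^2\le(1-\tfrac\alpha2)a^2+\tfrac2\alpha b^2.\tag{8}$$

(i) Let $\alpha$ be the largest power of $\rho$ with $\kappa\alpha\le\rho/(8L)$. Then $\alpha>\rho^2/(8\kappa L)$, and hence

$$\kappa\alpha\le\frac\rho{8L}\le\sqrt\tau\le\frac1{8L},\qquad \mu\le\frac{\alpha\chi_k}8 .$$

By (4), (R), and (8), the left side of (M) is at most

$$-\frac{V^2}\alpha-\frac{\tau\alpha}4\chi_k^2+\frac L2V^2+\frac{2\alpha\chi_k}\eta V+\frac\tau\alpha\,(8L^2V^2+2\mu^2).$$

The last three terms are bounded, in this order, by

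$$\frac{V^2}{8\alpha},\qquad \frac{V^2}{2\alpha}+\frac{\tau\alpha}{32}\chi_k^2,\qquad \frac{V^2}{8\alpha}+\frac{\tau\alpha}{32}\chi_k^2 .$$

The total is at most $-\frac{V^2}{4\alpha}-\frac3{16}\tau\alpha\chi_k^2$, so (M) holds. Thus $\alpha_k\ge\alpha$. The bound on $\tau_k$ follows because the trial weight is nondecreasing in $\alpha$.

(ii) Let $\alpha\le\frac\eta2\min\{1/L,\sqrt{\delta(t_k)}/\chi_k\}$. Then (4) gives

$$\psi(x(\alpha))-\psi(x_k)\le-\frac{3V^2}{4\alpha}+\sqrt{\delta(t_k)}\,V\le-\frac{V^2}{4\alpha}+\frac\alpha2\delta(t_k),$$

which implies (N). ∎

Iterating (R) directly would accumulate the terms $W$, which need not be summable. We avoid this by measuring the residual with a Lipschitz approximation of the gradient.

**Lemma 3.4.** *Let $(L,\mu)$ be admissible on $S$. For the indices with $x_k\in S$, there are numbers $w_k\ge0$ such that $w_k\le\chi_k\le w_k+40\mu/\eta$ and*

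$$w_{k+1}^2\le(1-\alpha_k/2)\,w_k^2+18L^2\,V_k^2/\alpha_k\qquad\text{whenever } x_k,x_{k+1}\in S.\tag{9}$$

*Proof.* If $\mu=0$, take $w_k=\chi_k$ and use (R) and (8). Otherwise, choose a maximal subset of $S$ whose points are at least $\mu/L$ apart. On this subset, $\nabla f$ is $2L$-Lipschitz. By Kirszbraun's theorem, its restriction has a $2L$-Lipschitz extension $g:\mathbb R^n\to\mathbb R^n$. Maximality gives $\|g-\nabla f\|\le4\mu$ on $S$.

Set $y_k=\|g(x_k)+v_k\|$, so that $|y_k-\chi_k|\le4\mu$. If $\alpha_k\le\eta/2$, then (2) yields

$$y_{k+1}\le(1-\alpha_k)y_k+4\mu\alpha_k+\tfrac{\alpha_k}2\chi_k+3LV_k\le(1-\tfrac{\alpha_k}2)y_k+6\mu\alpha_k+3LV_k .$$

If $\alpha_k>\eta/2$, then (R) yields $y_{k+1}\le(1-\frac{\alpha_k}2)y_k+9\mu+2LV_k$. In both cases, the term containing $\mu$ is at most $18\mu\alpha_k/\eta$. Hence $w_k=(y_k-36\mu/\eta)_+$ satisfies $w_{k+1}\le(1-\frac{\alpha_k}2)w_k+3LV_k$, and (8) gives (9). ∎

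**Theorem 3.5.** *Let (A.1) hold. Run Algorithm 1 either with rule (N), or with rule (M) under (A.2). Then every linesearch terminates. If the algorithm does not stop at a zero of $F$, the following hold.*

*(i) For every accumulation point $z^\circ$ of $\{z_k\}$, the point $\bar x=P(z^\circ)$ is stationary. Moreover, $\bar z=\bar x-\nabla f(\bar x)$ is an accumulation point with $F(\bar z)=0$ and $P(\bar z)=\bar x$.*

*(ii) If $\{x_k\}$ is bounded, or if $\nabla f$ is uniformly continuous on $\mathrm{dom}\,\varphi$, then $\chi_k\to0$.*

*Proof.* Termination follows from Lemma 3.3 and the discussion after Assumption 3.2.

The sum of $m_k$ over all halving iterations is at most $2\chi_0$. Under (M), the values $H_k:=H(\tau_{k-1},z_k)$ decrease by at least $Q_+$ in each iteration, because $\tau_k\le\tau_{k-1}$. Under (N), the slacks satisfy $\sum_k\alpha_k\delta(t_k)\le\delta(0)+\int_0^\infty\delta<\infty$. In either case, (A.1) gives

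$$\sum_kV_k^2/\alpha_k\le E,\tag{10}$$

where $E<\infty$ depends only on the parameters, $\chi_0$, and $\psi(x_0)-\inf\psi$.

*Case 1: $\sum_k\alpha_k<\infty$.* By (10) and the Cauchy-Schwarz inequality, $\sum_kV_k<\infty$. So $\{x_k\}$ is bounded, and Lemma 3.4 shows that $\{\chi_k\}$ is bounded. All sets $S_k$ therefore lie in one bounded convex subset of $\mathrm{dom}\,\varphi$.

Under (N), we have $\inf_k\delta(t_k)>0$. Lemma 3.3 (ii) then bounds $\alpha_k$ away from zero, so this case cannot occur.

Under (M), we eventually have $\alpha_k<1$ and $\|z_{k+1}-z_k\|\le(1+1/\eta)\alpha_k\chi_k$. Thus $\{z_k\}$ converges. Suppose its limit is not a zero of $F$, so that $\inf_k\chi_k>0$. Choose an admissible pair with $\rho/(8L)\le\sqrt{\tau_{-1}}$ and $C_0L\mu\le\inf_k\chi_k$. By induction, Lemma 3.3 (i) applies to every $k$ and bounds $\alpha_k$ away from zero. This is a contradiction, so both claims hold.

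*Case 2: $\sum_k\alpha_k=\infty$.* Under the assumptions of (ii), for each $\mu>0$ there is an admissible pair on a set containing all $x_k$. Then (9) and (10) imply $w_k\to0$, so $\limsup_k\chi_k\le40\mu/\eta$. This proves (ii).

For (i), let $z_k\to z^\circ$ along an index set $\mathcal K$. Fix $T,\mu>0$ and an admissible pair $(L,\mu)$ on the unit ball around $\bar x$. For $k\in\mathcal K$, let $l=l(k)$ be the first index with $t_l\ge t_k+T$. Then

$$\sum_{j=k}^{l-1}V_j\le\Big((T+1)\sum_{j\ge k}V_j^2/\alpha_j\Big)^{1/2}\to0 .$$

Hence $x_l\to\bar x$, and for large $k\in\mathcal K$, (9) applies to all steps from $k$ to $l$. It gives

$$\limsup_{k\in\mathcal K}\chi_{l(k)}\le\exp(-T/4)\,\chi(z^\circ)+40\mu/\eta .$$

Letting $T\to\infty$ and $\mu\to0$, we obtain a diagonal subsequence with $x_l\to\bar x$ and $\chi_l\to0$. Along it, $z_l=x_l-\nabla f(x_l)+F(z_l)\to\bar z$. Continuity gives $F(\bar z)=0$ and $P(\bar z)=\bar x$. ∎

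### 3.2 Complexity for Hölder Continuous Gradients

The algorithm uses neither the exponent nor the constant in the next result. The notation $\tilde O$ hides powers of $\ln(1/\varepsilon)$.

**Theorem 3.6.** *Let (A.1) hold, and suppose $\omega_{\mathrm{dom}\,\varphi}(r)\le C(r^\theta+r)$ for all $r>0$, where $\theta\in(0,1]$. For $\varepsilon\in(0,\frac12)$, the number of iterations needed to reach $\chi_k\le\varepsilon$ is*

$$O\Big(\varepsilon^{-\frac2\theta-\frac{1-\theta}{2\theta-1}}\Big)\ \text{ under (M) if }\theta>\tfrac12,\qquad \tilde O\Big(\varepsilon^{-\frac2\theta-\frac{1-\theta}{\theta^2}}\Big)\ \text{ under (N)}.$$

*Proof.* There is $C_1\ge1/\sqrt{\tau_{-1}}$ such that $(L_\mu,\mu)$, with $L_\mu=C_1\mu^{-(1-\theta)/\theta}$, is admissible on $\mathrm{dom}\,\varphi$ for all $\mu\in(0,1]$. Suppose $\chi_k>\varepsilon$ for all $k<N$. Lemma 3.4 with $\mu=\eta\varepsilon/80$ gives $w_k\ge\chi_k/2$ for these $k$. Summing (9) and using (10), we obtain

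$$\sum_{k<N}\alpha_k\chi_k^2\le8(\chi_0^2+18L_\mu^2E)=O(\varepsilon^{2-2/\theta}).$$

Therefore $t_N=O(\varepsilon^{-2/\theta})$ and $\sum_{k<N}\alpha_k\chi_k=O(\varepsilon^{1-2/\theta})$.

Under (M), now choose $\mu$ with $C_0L_\mu\mu=\varepsilon$. Then $L_\mu=O(\varepsilon^{-(1-\theta)/(2\theta-1)})$. Lemma 3.3 (i) applies inductively to all $k<N$, so $N\le8\kappa L_\mu t_N/\rho^2$.

Under (N), choose $\mu=\frac12\sqrt{\delta(t_N)}$, so that $1/\mu=\tilde O(\varepsilon^{-1/\theta})$. Lemma 3.3 (ii) gives $1\le\frac2{\rho\eta}\alpha_k(L_\mu+\chi_k/\mu)$ for $k<N$. Summation yields

$$N=\tilde O\big(\varepsilon^{-2/\theta-(1-\theta)/\theta^2}+\varepsilon^{-2/\theta-(1-\theta)/\theta}\big),$$

and the first term dominates. ∎

### 3.3 Convergence Under the Kurdyka-Łojasiewicz Inequality

Recall that $\psi$ has the KL property at $\bar x$ if

$$\varrho'(\psi(x)-\psi(\bar x))\,\mathrm{dist}(0,\partial\psi(x))\ge1$$

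for all $x$ near $\bar x$ with $0<\psi(x)-\psi(\bar x)<\bar s$. Here $\bar s>0$, and $\varrho$ is continuous and concave on $[0,\bar s)$, with $\varrho(0)=0$ and a continuous positive derivative on $(0,\bar s)$. The proof below follows the usual scheme [1, 6, 14]. The test (R) lets us carry it out without a lower bound on $\tau_k$.

**Theorem 3.7.** *Consider rule (M) in the setting of Theorem 3.5 (i). Suppose $\nabla f$ is Lipschitz near $\bar x$ and $\psi$ has the KL property at $\bar x$. Then $\sum_kV_k<\infty$ and $z_k\to\bar z$.*

*Proof.* Choose $r>0$ and $L\ge1$ such that $\nabla f$ is $L$-Lipschitz and the KL inequality holds on the closed ball $B$ of radius $r$ around $\bar x$. Since $\bar z$ is an accumulation point, $H_k\downarrow\psi(\bar x)$. Set $c=\nu/(72L^2)$ and $\Phi_k=H_k-\psi(\bar x)+c\chi_k^2>0$.

Call an iteration *exceptional* if it is halving and $\nu V_k^2/\alpha_k\le2m_k$. The values $m_k$ decay geometrically along these iterations, so their lengths $V_k$ are summable. They also satisfy $\Phi_{k+1}\le\Phi_k$.

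In every other iteration, $Q\ge\frac\nu2V_k^2/\alpha_k$. If $x_k,x_{k+1}\in B$, then (9) with $\mu=0$ gives

$$\Phi_k-\Phi_{k+1}\ge\frac\nu4\frac{V_k^2}{\alpha_k}+\frac c2\alpha_k\chi_k^2\ge\sqrt{c\nu/2}\ \chi_kV_k .$$

We have $\psi(x_k)-\psi(\bar x)\le\Phi_k\le\psi(x_k)-\psi(\bar x)+\chi_k^2$. So either $\chi_k^2\ge\Phi_k/2$ or $\psi(x_k)-\psi(\bar x)\ge\Phi_k/2$. Put $\tilde\varrho(s)=2\varrho(s/2)+2\sqrt{2s}$. If $\Phi_k<\bar s$, both alternatives imply $\tilde\varrho'(\Phi_k)\chi_k\ge1$. Concavity then gives

$$V_k\le\sqrt{2/(c\nu)}\,\big(\tilde\varrho(\Phi_k)-\tilde\varrho(\Phi_{k+1})\big).\tag{11}$$

Choose $k_0$ large, with $z_{k_0}$ close to $\bar z$, such that $\Phi_{k_0}<\bar s$, $V_k\le r/2$ for all $k\ge k_0$, and

$$\|x_{k_0}-\bar x\|+\sqrt{2/(c\nu)}\,\tilde\varrho(\Phi_{k_0})+\sum_{k\ge k_0\text{ exceptional}}V_k\le r/2 .$$

If $x_{k_0},\dots,x_k$ are within $r/2$ of $\bar x$, then $x_{k+1}\in B$. Summing (11) shows that $x_{k+1}$ is also within $r/2$. By induction, $\sum_kV_k<\infty$ and $x_k\to\bar x$. Theorem 3.5 (ii) gives $\chi_k\to0$, and hence $z_k\to\bar z$. ∎

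### 3.4 Local Superlinear Convergence

Let $\bar x$ and $\bar z$ be as in Theorem 3.5 (i). We denote the full Newton point by $\hat z_k=z_k-F(z_k)+e_k$.

**Assumption 3.8.**

- (B.1) $\nabla f$ is Lipschitz near $\bar x$.
- (B.2) There is $c>0$ with $\|z-\bar z\|\le c\,\chi(z)$ for all $z$ near $\bar z$.
- (B.3) If $z_k\to\bar z$, then $\|\hat z_k-\bar z\|=o(\|z_k-\bar z\|)$.

These conditions hold in the standard semismooth Newton setting [15]. There, $f$ is $C^2$ near $\bar x$, $P$ is semismooth at $\bar z$, and $\nabla^2f(\bar x)D+I-D$ is invertible for all $D\in\partial P(\bar z)$. The Newton equations use the exact Hessian and are solved with residual $o(\chi_k)$.

**Theorem 3.9.** *In the setting of Theorem 3.5 (i), let (B.1)–(B.3) hold. Under rule (M), assume also that $\bar x$ is a local minimizer. Then $\alpha_k=1$ for all large $k$, and $z_k\to\bar z$ q-superlinearly.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $\nabla f$ near $\bar x$, and put $a_k^2=\chi_k^2+18L^2\sum_{j\ge k}V_j^2/\alpha_j$. Then $a_k\to0$ along a subsequence with $z_k\to\bar z$. Fix a large $k$ in this subsequence. We claim that $\|z_j-\bar z\|\le ca_k$ for all $j\ge k$.

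This holds for $j=k$. Suppose it holds up to $j$. Then $\|x_{j+1}-\bar x\|\le(c+1)a_k$, so (9) with $\mu=0$ gives $\chi_{j+1}\le a_k$. Also, $\|z_{j+1}-\bar z\|\le(1+L)\|x_{j+1}-\bar x\|+\chi_{j+1}$ is small. Thus (B.2) applies at $z_{j+1}$ and proves the claim. It follows that $z_k\to\bar z$.

By (B.1)–(B.3), we have $\chi(\hat z_k)=o(\chi_k)$, $\|\hat z_k-\bar z\|=o(\chi_k)$, and $\|\hat z_k-z_k\|=O(\chi_k)$. Let $\hat x_k=P(\hat z_k)$. For $y$ near $\bar x$,

$$\psi(\hat x_k)-\psi(y)\le\chi(\hat z_k)\|\hat x_k-y\|+\tfrac L2\|\hat x_k-y\|^2.\tag{12}$$

Since $0<\chi_k\to0$, there are arbitrarily large $k$ with $\chi_k=m_k$. At such an index, the full step is halving, satisfies (R), and has $Q\le-\chi_k/2$. Taking $y=x_k$ in (12) shows that it satisfies (N).

Under (M), Lemma 3.3 (i) with $\mu=0$ and a sufficiently large $L$ shows that $\inf_k\tau_k>0$. Taking $y=\bar x$ in (12) and using $\psi(x_k)\ge\psi(\bar x)$, we get

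$$H(\tau_{k-1},\hat z_k)-H(\tau_{k-1},z_k)\le-\tfrac12\tau_{k-1}\chi_k^2+o(\chi_k^2).$$

So the full step satisfies (M) as well. In both cases $\chi_{k+1}=m_{k+1}$, and the argument repeats. The rate now follows from (B.3). ∎

## 4 Sharpness of the Smoothness Conditions

### 4.1 The Merit Function at Exponent 1/2

Consider the strongly convex problem on $\mathbb R^2$ given by

$$f(x)=\tfrac12\|x-(1,1)\|^2+54\,|x_2-\tfrac12x_1|^{3/2},\qquad \varphi(x)=\|x\|.\tag{13}$$

Its gradient is $\frac12$-Hölder on bounded sets. It therefore has, up to a constant, every modulus $\omega$ with $\liminf_{r\downarrow0}\omega(r)/\sqrt r>0$.

**Theorem 4.1.** *For problem (13) and $z_0=(0,1)$, the point $P(z_0)$ is not stationary. For every $B_0$ and every $D_0\in\partial P(z_0)$, the search curve of Section 2.2 satisfies*

$$\psi(x(\alpha))\ge\psi(P(z_0))+\alpha^3\quad\text{and}\quad\chi(z(\alpha))\ge\chi(z_0)+\alpha\qquad\text{for all }\alpha\in(0,1].$$

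*In particular, $H(\tau,z(\alpha))>H(\tau,z_0)$ for all $\tau\ge0$ and all $\alpha\in(0,1]$.*

*Proof.* We have $P(z_0)=0$, which is not stationary because $\|\nabla f(0)\|=\sqrt2>1$. Further, $F(z_0)=(-1,0)$ and $\partial P(z_0)=\{\mathrm{diag}(0,s):s\in[0,1]\}$. By (5), $z(\alpha)=(\alpha,1)$.

Let $R=\sqrt{1+\alpha^2}$ and $p=x(\alpha)=(1-1/R)(\alpha,1)$. Since $1-1/R=\alpha^2/(R^2+R)\in[\alpha^2/4,\alpha^2/2]$, we have $p_1\le\alpha^3/2$ and $u:=p_2-p_1/2\ge\alpha^2/9$. Using $\|p\|\ge p_2$, we obtain

$$\psi(p)-\psi(0)\ge-p_1+54u^{3/2}\ge-\tfrac12\alpha^3+2\alpha^3 .$$

The first component of $F(z(\alpha))$ equals $\alpha-1-\frac{81}2\sqrt u\le-1-12\alpha$. ∎

The same example defeats every merit function that is strictly increasing in the objective and the residual. Together with Theorem 3.5, it shows that (A.2) is the exact condition on the modulus.

### 4.2 The Adaptive Estimate Without Lipschitz Continuity

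The adaptive method fails well above this threshold. In the next example, two coordinates block long steps, while very short moves in a third coordinate drive $\tau_k$ to zero.

**Theorem 4.2.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. Fix any parameters of the adaptive method. Then there are a problem (1) on $\mathbb R^3$ and a point $z_0$ with the following properties.*

*(i) $f$ is strongly convex, and $\omega_{\mathbb R^3}(r)\le Kr+4\omega(r)$ for some $K$.*

*(ii) For all choices of $B_k$ and $D_k$, every linesearch terminates, $\{z_k\}$ converges, and the limit of $\{x_k\}$ is not stationary.*

*Proof.* Let $\Omega(t)=\int_0^{|t|}\omega$. Concavity gives $\Omega(t)\ge\frac12|t|\omega(|t|)$ and $|\Omega'(s)-\Omega'(t)|\le2\omega(|s-t|)$. For $x=(y,\xi)\in\mathbb R^2\times\mathbb R$, we take

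$$f(x)=\tfrac K2\|x\|^2-y_1+\Omega(y_2)-\xi+\Omega(\xi),\qquad\varphi(x)=\varphi_1(y)+\varphi_2(\xi).$$

Then (i) holds and $\psi$ splits as $\psi_1(y)+\psi_2(\xi)$. It remains to choose $\varphi_1$, $K$, and $\varphi_2$.

*Step 1: the intended stepsizes.* Choose $\ell\in\mathbb N$ with $\rho^\ell<1-\rho$, and set $\alpha_k=\rho^{1+\ell k}$. Define $a_k<0$ by $1-a_k=\prod_{j\ge k}(1-\alpha_j)^{-1}$, and put $\Gamma=3(1-a_0)$. Consider the finite sets

$$T_k=\{1-(1-\alpha)(1-a_k):\ \alpha\in\{1,\rho,\rho^2,\dots\},\ \alpha>\alpha_k\}.$$

Each such $\alpha$ exceeds $\sum_{j\ge k}\alpha_j$, so $T_k\subset(0,1]$. The closure $T$ of $\bigcup_kT_k$ is countable, because $a_k\to0$ and $\rho^i\to0$. We can therefore choose $1=c_0>c_1>c_2>\dots\to0$ with $r_j:=\mathrm{dist}(c_j,T)>0$ for all $j\ge1$.

*Step 2: the function $\varphi_1$.* For $j\ge1$, choose $s_j>0$ so small that

$$s_{j+1}\le s_j/2,\qquad 8s_j^2\le r_j,\qquad \omega(s_jr_j/2)>4s_j .$$

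Let $h(a)=\sum_{j\ge1}s_j(a-c_j)_+$, and let $\varphi_1$ be the support function of $\mathcal C=\{(a,b):b\le-h(a)\}$. Then $\varphi_1\ge0$, and its proximal map is the identity minus the projection onto $\mathcal C$.

Let $a\in T_k$ and choose $j$ with $c_j<a\le c_{j-1}$. Let $y=\mathrm{prox}_{\varphi_1}(a,0)$. The projection of $(a,0)$ onto $\mathcal C$ has the form $(a',-h(a'))$, where

$$y_2=h(a')>0,\qquad y_1=a-a'=sy_2,\qquad 0<s\in\partial h(a').$$

Since $a'<c_{j-1}$, both $s$ and $y_2$ are at most $2s_j$. Hence $a'\ge a-4s_j^2\ge c_j+r_j/2$, and so $y_2\ge s_jr_j/2$. It follows that

$$\psi_1(y)\ge\tfrac K2\|y\|^2+y_2\big(\tfrac12\omega(y_2)-s\big)>\tfrac K2\|y\|^2>0=\psi_1(0).$$

Let $\beta_k>0$ be the minimum of $\psi_1(y)$ over $a\in T_k$. Fix $K\ge1$ so large that $\beta_0\ge\Gamma^2$.

*Step 3: the function $\varphi_2$.* Choose $\epsilon_k>0$ successively so small that $\omega(\epsilon_{k+1})\le\omega(\epsilon_k)/2$ and

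$$\omega(\epsilon_k)+(K+1)\epsilon_k\le\sqrt{1-\alpha_k}-(1-\alpha_k),\qquad 2\Gamma\epsilon_k<\beta_k,\qquad \frac{8\Gamma^2\epsilon_k^2}{\omega(\epsilon_k)^2}\le\beta_{k+1}.\tag{14}$$

The first bound implies $\epsilon_k\le\alpha_k/4$ and $b_k:=1+\omega(\epsilon_k)+(K-1)\epsilon_k\in[1,2]$. Define $\zeta_0=2a_0$ and $\zeta_{k+1}=(1-\alpha_k)\zeta_k+\alpha_kb_k$. By induction, $\zeta_k\le2a_k<0$, and hence $\zeta_{k+1}-\zeta_k\ge\alpha_k$.

There is therefore a nondecreasing nonexpansive map $\mathbb R\to[-\epsilon_0,0]$ that equals $-\epsilon_k$ near $\zeta_k$ for every $k$. Every nondecreasing nonexpansive map on $\mathbb R$ is the proximal map of a proper, lower semicontinuous, convex function. We take this function as $\varphi_2$.

*Step 4: the iterates.* We show by induction that the method generates $z_k=(a_k,0,\zeta_k)$. At this point,

$$x_k=(0,0,-\epsilon_k),\qquad F(z_k)=(a_k-1,\,0,\,\zeta_k-b_k),\qquad 1\le\chi_k\le\Gamma .$$

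Every $D_k\in\partial P(z_k)$ has the form $\mathrm{diag}(0,s,0)$, so $e_k=0$ by (5).

All trial weights at iteration $k$ satisfy $\tau\Gamma^2\le\beta_k$. For $k=0$, this follows from $\tau\le1$. For $k\ge1$, the previous accepted step had $V\le\epsilon_{k-1}$ and $W\ge\omega(\epsilon_{k-1})/2$, so it follows from (7) and (14).

For a trial $\alpha>\alpha_k$, the value of $\psi_1$ increases by at least $\beta_k$. The convex function $\psi_2$ decreases by at most $\Gamma\epsilon_k$. Thus $H(\tau,\cdot)$ increases by at least $\beta_k-\Gamma\epsilon_k-\tau\Gamma^2/2>0$, and the trial is rejected.

The trial $\alpha_k$ gives $z_{k+1}$. By (3) and (14), $\chi_{k+1}^2\le(1-\alpha_k)\chi_k^2$. By convexity,

$$\psi(x_k)-\psi(x_{k+1})\ge(b_{k+1}-\zeta_{k+1})V_k\ge V_k\ge V_k^2/\alpha_k .$$

So (6) holds, which completes the induction.

Finally, $\{z_k\}$ converges and $x_k\to0$. The origin is not stationary, because $-\nabla_yf(0)=(1,0)\notin\mathcal C=\partial\varphi_1(0)$. ∎

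### 4.3 Failure on a Set of Positive Measure

The preceding examples use particular initial points. The adaptive method can also fail robustly. Let $A=1/(1-\rho)$ and $K>9A^2+5$, and consider

$$\min\ \tfrac45|x_1|^{5/4}-x_2+\tfrac K2x_2^2\quad\text{subject to}\quad x_2\ge0,\tag{15}$$

with $\varphi$ the indicator function of the constraint.

**Proposition 4.3.** *Apply the adaptive method to (15) with $\nu_k\equiv\nu$ and $B_k=\nabla^2f(x_k)$. There is $\bar\xi>0$ such that, for all but countably many $\xi_0\in[-\bar\xi,\bar\xi]$ and all $\zeta_0\in[1-3A,1-2A]$, the run from $z_0=(\xi_0,\zeta_0)$ is infinite and satisfies $\mathrm{dist}(0,\partial\psi(x_k))\ge1$ for every $k$.*

*Proof.* Consider $z=(\xi,\zeta)$ with $0<|\xi|\le\bar\xi$ and $A\le1-\zeta\le3A$, where $\bar\xi$ is small. Set $g=\mathrm{sgn}(\xi)|\xi|^{1/4}$. Then $F(z)=(g,\zeta-1)$, and $e$ is either $0$ or $(g-4\xi,0)$. The linesearch terminates by [1, Lemma 2.2], since $f$ is smooth near $P(z)$.

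The trial $\alpha=1$ gives $x_2=1$. It raises $\psi$ by at least $K/2-2>\chi(z)^2/2$, so it is rejected. For $\alpha\le\rho$, the second coordinate of $x(\alpha)$ is zero. The first is $\xi^+=\xi-\mathrm{sgn}(\xi)V$, where $(1-\rho)\alpha|g|\le V\le\alpha|g|$.

We claim that accepted steps satisfy

$$\alpha\le C\,(|\xi|^{3/4}-|\xi^+|^{3/4}),\tag{16}$$

with $C$ depending only on $\rho$ and $\nu$. If $V\le\frac32|\xi|$, then $|\xi|-|\xi^+|\ge V/3$, and (16) follows from concavity of $t^{3/4}$.

If $V>\frac32|\xi|$, the first coordinate changes sign, so $W\ge V^{1/4}$. Then (6) and (7) give

$$\tfrac45|\xi^+|^{5/4}+\nu(1-\rho)|\xi|^{5/4}\le\tfrac45|\xi|^{5/4}+(1+9A^2)V^{3/2}.$$

Here $|\xi^+|=V-|\xi|$ and $V\le\bar\xi^{1/4}$. For small $\bar\xi$, this inequality first forces $V\le3|\xi|$. It then forces $|\xi^+|\le\vartheta|\xi|$ with $\vartheta=\vartheta(\rho,\nu)<1$. Since now $\alpha\le3A|\xi|^{3/4}$, (16) follows.

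The possible step maps $\xi\mapsto\xi^+$ form a countable family, and each is finite-to-one. So only countably many $\xi_0$ ever reach zero. For the others, (16) shows that $|\xi_k|$ decreases and that the stepsizes sum to at most $C\bar\xi^{3/4}\le\frac12$. Hence $1-\zeta_k=(1-\zeta_0)\prod_{j<k}(1-\alpha_j)$ stays in $[A,3A]$, and the argument applies to every iteration. The constraint is always active, so every subgradient of $\psi$ at $x_k$ has second component at most $-1$. ∎

By Theorem 3.5, rule (N) solves all three problems of this section from every initial point.

## 5 Conclusion and Future Work

The three ingredients of the normal map linesearch have different smoothness thresholds. The adaptive estimate needs a Lipschitz gradient, the merit function needs $\liminf_{r\downarrow0}\omega(r)/\sqrt r=0$, and the search curve needs only continuity.

Two questions remain open. First, we do not claim that the exponents in Theorem 3.6 are optimal. For $\theta<1$, they exceed the exponent $(1+\theta)/\theta$ of methods that are free to shrink the proximal parameter [11]. Second, Theorem 3.7 covers only rule (M) and still assumes Lipschitz continuity near the limit. We do not know whether the iterates converge for every coercive semialgebraic problem with a merely continuous gradient.
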